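\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\va}{{\bm{a}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\vh}{{\bm{h}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\vo}{{\bm{\omega}}}
\newcommand{\one}{{\bm{1}}}
\newcommand{\mA}{{\bm{A}}}
\newcommand{\mE}{{\bm{E}}}
\newcommand{\mG}{{\bm{G}}}
\newcommand{\mH}{{\bm{H}}}
\newcommand{\mM}{{\bm{M}}}
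\newcommand{\mU}{{\bm{U}}}
\newcommand{\mV}{{\bm{V}}}
\newcommand{\mW}{{\bm{W}}}
\newcommand{\mO}{{\bm{\Omega}}}
\newcommand{\amin}{a_{\min}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\qr}{qr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Piecewise-Affine Regularization beyond Linear Models:\\ Sharp Quantization Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise-affine regularization (PAR) turns the training of a quantized model into a continuous optimization problem. Ma and Xiao stated that, for analytic models with $d$ parameters and $n$ samples, all critical points have quantization rate at least $1-n/d$. This is true for linear models. We show that for nonlinear models the rate can be zero, and we find the bounds that hold instead, once each coordinate's regularization strength is given an arbitrarily small generic perturbation.
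First, for fully connected networks with $N$ neurons, with any depth, data and locally Lipschitz activations, every local minimizer has rate at least $1-nN/d$, and every critical point has rate at least $(1-n/s)(1-n/p)$ in each $s\times p$ layer with $s,p\geq n$. Both bounds are attained, and the second fails without the perturbation.
Second, we replace $n$ by an effective rank of the Hessian or of the gradient. This improves on $1-n/d$ even for linear models and remains informative when $n>d$.
Third, we bound the quantization rate of proximal gradient iterates after finitely many steps.
\end{abstract}

\section{Introduction}
Training a model whose parameters are to be stored in low precision amounts to solving
\begin{equation}\label{eq:discrete}
\min_{\vx\in\cQ^{d},\ \vy\in\R^{d'}} f(\vx,\vy),
\end{equation}
where $\cQ$ is a finite set and $\vy$ collects the parameters kept in full precision. In the following applications, the model behind the loss $f$ depends nonlinearly on $\vx$.
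\begin{itemize}
\item \textbf{Quantization-aware training.} The weights of a deep network are driven to a few values while the network is being trained \cite{bai,jin}.
\item \textbf{Rounding of trained models.} Each weight of a given network is moved to a neighboring grid point, with as little change in the predictions as possible \cite{chee}.
\end{itemize}

A continuous surrogate for Problem~\eqref{eq:discrete} adds a piecewise-affine regularizer (PAR) $\Psi$ whose breakpoints form $\cQ$. We study it in the form
\begin{equation}\label{eq:paro}
\min_{\vx,\vy}\ F_\vo(\vx,\vy):=f(\vx,\vy)+\lambda\Psi_\vo(\vx),\qquad \Psi_\vo(\vx):=\sum_{j=1}^d\omega_j\Psi(x_j),
\end{equation}
with strength $\lambda>0$ and \emph{multipliers} $\omega_j>0$. The \emph{uniform} choice $\vo=\one$ is the piecewise-affine regularized optimization (PARO) problem of Ma and Xiao \cite{mx}. The quantity of interest is the \emph{quantization rate} $\qr(\vx)$, the fraction of coordinates of $\vx$ that lie in $\cQ$.

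The prototype for bounds on this rate comes from statistics: for a design with a density, the Lasso solution has at most $n$ nonzero entries, where $n$ is the sample size \cite{tibshirani}. In machine learning, nonconvex PARs were used for quantization in \cite{bai} and convex ones in \cite{jin}. Ma and Xiao proved that $\qr(\vx^\star)\geq1-n/d$ at every critical point of a generalized linear model with such a design \cite[Theorem~1]{mx}, and stated the same bound for real analytic models with a non-degenerate Jacobian \cite[Theorem~2]{mx}. We know of no later improvement. In a related direction, Chee et al.\ \cite{chee} construct one point with all but $O(n)$ weights rounded, and bound its error for the linearized loss.

Generic perturbations are a standard way to remove degeneracy in optimization; see \cite{dil} and the references there. The use closest to ours is by Liang, Sun and Srikant \cite{liang}. They give each neuron of a two-layer ReLU network a generic weight decay coefficient, and show that every local minimizer has an inactive neuron once the width exceeds $n$. They also use a quantitative form of this idea at approximately stationary points. We further draw on the familiar low rank of layer gradients (see, e.g., \cite{galanti}), on Valiant's dimension count for rigid matrices \cite{valiant}, on the use of sign patterns to prove rigidity \cite{pudlak}, and on the quantitative use of Alexandrov's theorem by Khanin and Zhang \cite{khanin}.

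The guarantee in \cite{mx} leaves three gaps. Its extension to nonlinear models is incorrect, as we show by a counterexample. It is empty when $n\geq d$. Finally, it concerns exact critical points, which an algorithm generally reaches only in the limit. We address all three, with the following contributions.
\begin{itemize}
\item \textbf{Sharp guarantees for deep networks.} For almost every $\vo$, each neuron has at most $n$ unquantized weights at every local minimizer. With $N$ neurons the rate is thus at least $1-nN/d$, and a linear model is the case $N=1$. At every critical point, an $s\times p$ layer with $s,p\geq n$ has at least $(s-n)(p-n)$ quantized weights. For this second bound, one choice of $\vo$ serves all datasets, losses and activations.
\item \textbf{Matching examples.} Both bounds are attained. With uniform multipliers, a three-layer $\tanh$ network of any width has a critical point with no quantized weight, for almost every dataset and all small $\lambda$. Some perturbation of the regularizer is therefore necessary.
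\item \textbf{Guarantees beyond the sample size.} For random multipliers and any twice continuously differentiable loss, we bound the rate of global minimizers through the spectrum of the Hessian, with an optimal constant. We also bound the rate of approximate critical points through the distance from the gradient to a low-dimensional set, with an optimal exponent.
\item \textbf{Finite-time guarantees.} The proximal gradient iterates satisfy our bounds on the number of unquantized weights, on average over $T$ steps, up to a logarithmic factor and an additive $O(T^{-1/3})$ term.
\end{itemize}

Section~\ref{sec:par} contains the main theorem and the matching examples. Section~\ref{sec:beyond} removes the dependence on $n$, and Section~\ref{sec:alg} treats the proximal gradient method. The examples of Section~\ref{sec:par} are verified in Appendix~\ref{app}.

\paragraph{Notations.} Vectors and matrices are set in bold, and $[d]=\{1,\dots,d\}$. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\dist$ is the associated distance. We write $\col(\mH)$ for the column space of $\mH$, $\bm{e}_k$ for a standard basis vector, and $\partial f$ for the Clarke subdifferential \cite{clarke}. The terms ``null'' and ``almost every'' refer to Lebesgue measure, and logarithms are natural.

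\section{PAR and quantization guarantees}\label{sec:par}
Let $\cQ=\{0,\pm q_1,\dots,\pm q_m\}$, where $m\geq1$ and $0=q_0<q_1<\dots<q_m<q_{m+1}=\infty$. A PAR is an even function $\Psi$ with $\Psi(0)=0$ that is affine with slope $a_k$ between $q_k$ and $q_{k+1}$ and continuous on its domain. As in the guarantees of \cite{mx}, \emph{all slopes are assumed nonzero}. We allow $a_m=+\infty$, which restricts the domain to $[-q_m,q_m]$, and then call the PAR \emph{bounded}. The simplest example is the \emph{ternary} PAR, $\Psi(t)=|t|$ on $[-1,1]$. We write $\cX$ for the domain of $\Psi_\vo$, and set
\[
\cA=\{\pm a_k: a_k<\infty\},\qquad K=|\cA|\geq2,\qquad \amin=\min_{a\in\cA}|a|.
\]
A coordinate is \emph{free} if its index lies in $S(\vx)=\{j:x_j\notin\cQ\}$, so $\qr(\vx)=1-|S(\vx)|/d$. The rate of a block of coordinates is defined in the same way.\footnote{Following the general definition in \cite{mx}, $\cQ$ includes the concave breakpoints of a nonconvex PAR. These do not inflate the rate of a proximal iterate, or of a local minimizer when $f$ is differentiable, because no coordinate of such a point lies at a concave breakpoint.}

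\subsection{Optimality conditions}
Let $\partial\Psi(t)$ be the closed interval of real numbers between the two one-sided derivatives of $\Psi$ at $t$, and let $\partial\Psi_\vo(\vx)=\prod_j\omega_j\partial\Psi(x_j)$. For locally Lipschitz $f$, we call $(\vx,\vy)$ with $\vx\in\cX$ a \emph{critical point} if there is $\vg\in\R^d$ with
\begin{equation}\label{eq:crit}
(\vg,\bm{0})\in\partial f(\vx,\vy)\qquad\text{and}\qquad-\vg/\lambda\in\partial\Psi_\vo(\vx).
\end{equation}
By the sum rule, this includes all local minimizers and all Clarke critical points of $F_\vo$.

For $\vv\in\R^d$, define the number of \emph{matches} by $\nu_\vo(\vv)=|\{j:v_j/\omega_j\in\cA\}|$. At a free coordinate, $\partial\Psi(x_j)$ is a single element of $\cA$. Hence
\begin{equation}\label{eq:match}
\vv\in\partial\Psi_\vo(\vx)\quad\Longrightarrow\quad|S(\vx)|\leq\nu_\vo(\vv),
\end{equation}
and likewise for any block of coordinates. To control all critical points at once, it suffices to bound $\nu_\vo$ on a set that contains every possible scaled gradient and does not depend on $\vo$.

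\subsection{Quantization guarantee}
We state the linear case first, since it is the model for the general result.

\paragraph{Generalized linear model.} Let $f(\vx)=\cL(\mA\vx)$, where $\mA\in\R^{n\times d}$ and $\cL$ is locally Lipschitz.

\begin{theorem}[Arbitrary designs]\label{thm:glm}
Fix any $\mA$. For almost every $\vo$, and for all $\cL$ and $\lambda$, every critical point satisfies $\qr(\vx^\star)\geq1-\rank(\mA)/d$. For almost every $\vo$, the same bound holds for the uniform PAR with design $\mA\diag(\vo)^{-1}$. In particular, if $\mA$ is random and has a density, then almost surely every critical point for the uniform PAR satisfies $\qr(\vx^\star)\geq1-n/d$.
\end{theorem}

The last assertion recovers \cite[Theorem~1]{mx}. The first two show that only the scales of the columns need to be generic, so the features may be discrete, repeated or linearly dependent. This matters for networks, whose hidden features are learned and cannot be assumed to be in general position.

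\paragraph{General supervised learning.} Arrange some of the coordinates of $\vx$ as a matrix $\mW\in\R^{s\times p}$, and let $\mO\in\R^{s\times p}$ hold their multipliers. Let $\vz$ collect all other variables, including $\vy$. Each row of $\mW$ holds the incoming weights of one neuron.

\begin{assumption}\label{as:layer}
The block $\mW$ satisfies the following two conditions.
\begin{itemize}
\item \textbf{(Layer structure)} The loss has the form $f=\cL(\mW\mH(\vz),\vz)$, where $\mH(\vz)\in\R^{p\times n}$.
\item \textbf{(Lipschitz continuity)} The maps $\cL$ and $\mH$ are locally Lipschitz.
\end{itemize}
\end{assumption}

The columns of $\mH$ are the inputs that the layer receives on the $n$ samples. The assumption permits ReLU activations, skip connections and vector-valued outputs, and places no condition on the data. If the layer is applied at several positions of each sample, as in convolution or attention, then $n$ counts sample--position pairs.

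\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{as:layer} holds, and let $r=\rank\mH(\vz^\star)\leq\min\{n,p\}$ at the point $(\mW^\star,\vz^\star)$ under consideration.
\begin{itemize}
\item[(a)] \textbf{Local minimizers.} Fix $f$ and $\lambda$. For almost every $\vo$, every local minimizer has at most $r$ free entries in each row of $\mW^\star$. In particular,
\[
\qr(\mW^\star)\geq1-\frac rp.
\]
At strict local minimizers, this holds for every $\vo$.
\item[(b)] \textbf{Critical points.} There is a null set, depending only on $s$, $p$ and $\cA$, such that for every $\mO$ outside it, and for all $f$ and $\lambda$, every critical point satisfies
\[
\qr(\mW^\star)\geq\Big(1-\frac rs\Big)\Big(1-\frac rp\Big).
\]
\item[(c)] \textbf{Fixed features.} If $\mH$ is constant, then for almost every $\mO$, and for all $\cL$ and $\lambda$, every critical point has at most $r$ free entries in each row of $\mW^\star$.
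\end{itemize}
\end{theorem}

To apply this to a whole network, let $\vh_0$ be the input and $\vh_l=\sigma_l(\mW_l\vh_{l-1}+\bm{c}_l)$ for $l\in[L]$, where $\mW_l\in\R^{N_l\times N_{l-1}}$ and each $\sigma_l$ is locally Lipschitz. The $d$ weights form $\vx$, the biases form $\vy$, and there are $N=N_1+\dots+N_L$ neurons. Let $f$ be any locally Lipschitz function of the outputs $\vh_L$ on $n$ given inputs.

\begin{corollary}[Deep networks]\label{cor:net}
Fix the data and $\lambda$. For almost every $\vo$, every local minimizer satisfies $\qr(\vx^\star)\geq1-nN/d$, and every critical point satisfies $\qr(\vx^\star)\geq1-n(2N-N_L)/d$.
\end{corollary}

These results have several consequences.
\begin{itemize}
\item \textbf{Width determines the rate.} If each neuron has $p$ inputs, the two rates are at least $1-n/p$ and $1-2n/p$, at any depth. For a single neuron, both bounds of the corollary equal $1-n/d$.
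\item \textbf{The perturbation can be arbitrarily small.} For any $\epsilon>0$, multipliers drawn uniformly from $[1,1+\epsilon]^d$ work almost surely. They leave $\cQ$ unchanged, preserve convexity of the regularizer, and are discarded after training.
\item \textbf{Explicit multipliers.} When the finite slopes are rational, the proof of part (b) works for any algebraically independent multipliers. An example is $\omega_j=\exp(\theta\,2^{(j-1)/d})$ with rational $\theta>0$. Indeed, the exponents are algebraic and linearly independent over $\mathbb{Q}$, so their exponentials are algebraically independent by the Lindemann--Weierstrass theorem \cite[Theorem~1.4]{baker}.
\end{itemize}

We first record a dimension count. We then prove Theorem~\ref{thm:main}, and obtain Corollary~\ref{cor:net} and Theorem~\ref{thm:glm} from it.

\begin{lemma}\label{lem:dim}
Let $P:\R^D\to\R^d$ be a polynomial map. For almost every $\vo$, we have $\nu_\vo(P(\vu))\leq D$ for all $\vu\in\R^D$. If the coefficients of $P$ and the elements of $\cA$ are rational, this holds whenever $\omega_1,\dots,\omega_d$ are algebraically independent over $\mathbb{Q}$.
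\end{lemma}
\begin{proof}
If $\nu_\vo(P(\vu))>D$, there are a set $I$ of $D+1$ indices and slopes $\alpha_j\in\cA$ such that $\omega_j=P_j(\vu)/\alpha_j$ for $j\in I$. Thus $\vo_I$ lies in the image of a polynomial map from $\R^D$ to $\R^{D+1}$, which is null. There are finitely many choices of $I$ and $(\alpha_j)$, so the first claim follows. In the rational case, these $D+1$ multipliers lie in the field $\mathbb{Q}(u_1,\dots,u_D)$, whose transcendence degree is at most $D$. They are therefore algebraically dependent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Let $B$ be a closed ball with rational center and radius that meets $\cX\times\R^{d'}$. For $\vo\in\R^d$, define
\[
V_B(\vo)=\min\{F_\vo(\vx,\vy):(\vx,\vy)\in B,\ \vx\in\cX\}.
\]
This function is finite, and it is concave because it is a minimum of affine functions. It is therefore differentiable almost everywhere. There are countably many balls, so for almost every $\vo$ all the $V_B$ are differentiable at $\vo$. Fix such an $\vo$. If $(\vx,\vy)$ attains $V_B(\vo)$, then $V_B(\vo+\vh)\leq V_B(\vo)+\lambda\sum_jh_j\Psi(x_j)$ for all $\vh$. Hence
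\begin{equation}\label{eq:envelope}
\nabla V_B(\vo)=\lambda\big(\Psi(x_1),\dots,\Psi(x_d)\big)\quad\text{for every minimizer $(\vx,\vy)$ over $B$.}
\end{equation}

Given a local minimizer, choose a ball $B$ that contains it in its interior and over which it is a minimizer. Suppose that a row $\vw$ of $\mW^\star$ has more than $r$ free entries. The corresponding rows of $\mH(\vz^\star)$ are linearly dependent, so some $\vv\neq\bm0$ supported on these entries satisfies $\vv^\top\mH(\vz^\star)=\bm0$. Replacing $\vw$ by $\vw+t\vv$ does not change $f$. For small $|t|$ the regularizer is affine in $t$, so by minimality it is constant. All these points are thus minimizers over $B$, which is impossible at a strict local minimizer, whatever $\vo$ is. In general, choose $k$ with $v_k\neq0$. The slopes are nonzero, so $\Psi(w_k+tv_k)$ varies with $t$. This contradicts \eqref{eq:envelope}.

\emph{The subgradients of a layer.} Let $\mG$ be the $\mW$-block of any element of $\partial f(\mW,\vz)$, and let $\mE\in\R^{s\times p}$ satisfy $\mE\mH(\vz)=\bm0$. If $C$ is a local Lipschitz constant of $\cL$, the definition of the Clarke subdifferential gives
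\[
\inner{\mG}{\mE}\leq\limsup_{(\mW',\vz')\to(\mW,\vz),\ t\downarrow0}\frac{f(\mW'+t\mE,\vz')-f(\mW',\vz')}{t}\leq C\limsup_{\vz'\to\vz}\norm{\mE\mH(\vz')}=0.
\]
The same holds for $-\mE$, so $\inner{\mG}{\mE}=0$. It follows that
\begin{equation}\label{eq:rows}
\text{every row of $\mG$ lies in $\col(\mH(\vz))$.}
\end{equation}

\emph{Part (b).} The bound is trivial if $r>s$, so let $r\leq s$. A matrix of rank at most $r$ has $r$ rows that span its row space. After a row permutation, it consists of a block $\mU\in\R^{r\times p}$ stacked on $\mV\mU$, with $\mV\in\R^{(s-r)\times r}$. These matrices are therefore covered by finitely many polynomial maps with integer coefficients in $r(s+p-r)$ variables. Apply Lemma~\ref{lem:dim} to these maps for each $r\leq\min\{s,p\}$. Outside one null set of $\mO$, every matrix of rank at most $r$ has at most $r(s+p-r)$ matches. At a critical point, $-\mG/\lambda$ has rank at most $r$ by \eqref{eq:rows}. By \eqref{eq:crit} and \eqref{eq:match}, the number of quantized entries is at least $sp-r(s+p-r)=(s-r)(p-r)$.

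\emph{Part (c).} Apply Lemma~\ref{lem:dim} to each row of $\mO$, with a linear map from $\R^r$ onto $\col(\mH)$. The claim follows from \eqref{eq:crit}, \eqref{eq:match} and \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Each $\mW_l$ satisfies Assumption~\ref{as:layer}, so part (a) leaves at most $nN$ free weights at a local minimizer. At a critical point, part (c) leaves at most $nN_1$ in the first layer, and part (b) leaves at most $n(N_l+N_{l-1})$ in layer $l\geq2$. These numbers sum to $n(2N-N_L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
The first assertion is part (c) with $s=1$ and $\mH=\mA^\top$. The second follows from the same proof, because $\nu_{\one}(\diag(\vo)^{-1}\mA^\top\vu)=\nu_\vo(\mA^\top\vu)$. For the third, let $\mathcal{B}$ be the set of $\mA$ such that $\nu_\one(\mA^\top\vu)>n$ for some $\vu$. It is a countable union of closed sets. For every $\mA$, we have $\mA\diag(\vo)^{-1}\notin\mathcal{B}$ for almost every $\vo$. By Fubini's theorem, $\mathcal{B}\diag(\vo)$ is null for some $\vo$, and so $\mathcal{B}$ is null.
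\end{proof}

\subsection{Tightness and counterexamples}\label{sec:tight}
We give three examples, whose proofs are in Appendix~\ref{app}.

\paragraph{One hidden layer.} Suppose that neuron $j\in[s]$ has weights $\vw_j\in\R^p$ and receives the input $\va_{ij}\in\R^p$ on sample $i$. Consider the loss
\begin{equation}\label{eq:shallow}
f(\mW)=\frac1{2n}\sum_{i=1}^n\Big(\frac cs\sum_{j=1}^s\tanh\inner{\vw_j}{\va_{ij}}-b_i\Big)^2.
\end{equation}
Let $r\leq p$ divide $n$. Assign to each sample a class $k(i)\in[r]$, with $n/r$ samples in each class.

\begin{proposition}\label{prop:shallow}
Let $\Psi$ be convex, $\lambda>0$ and $\bar\omega\geq1$. There are $c,\tau,\eta,B>0$ with the following property. If $\vo\in[1,\bar\omega]^{sp}$, and
\[
\norm{\va_{ij}/\tau-\bm{e}_{k(i)}}_1\leq\eta\quad\text{and}\quad|b_i/c-B|\leq1\qquad\text{for all }i,j,
\]
then a global minimizer exists, and every critical point has exactly $r$ free entries in each row.
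\end{proposition}

Taking $r=n$ and $\va_{ij}=\va_i$ gives a fully connected layer with rate exactly $1-n/p$, however large $s$ is. Thus parts (a) and (c) of Theorem~\ref{thm:main}, and the bound $1-nN/d$, are attained on an open set of data and multipliers.

Taking $r=p=1$ gives a counterexample to \cite[Theorem~2]{mx}. The model is the analytic function $\phi(\va;\vx)=\frac cd\sum_{j=1}^d\tanh((\va)_jx_j)$. Draw inputs and labels independently and uniformly from the boxes above. Then, for any $n<d$, \emph{every critical point has rate zero with probability one}.

It remains to check the Jacobian condition of \cite[Assumption~1]{mx}. For index sets $I$ of size $n+1$, it asks that
\[
\det\big[\nabla_\vx\phi(\va_1;\vx^\star),\dots,\nabla_\vx\phi(\va_n;\vx^\star),\vv\big]_I
\]
not vanish identically in the inputs. Vectors with $\vv_I=\bm0$ must be excluded, since no model satisfies the condition for them. Our model satisfies it for every $\vx^\star$ and every other $\vv$. Indeed, $\nabla_\vx\phi(t\va;\vx^\star)=\frac{ct}{d}\va+O(t^3)$, and the $(\va_i)_I$ can be chosen to complete $\vv_I$ to a basis. The gap in \cite{mx} is that the determinant is shown to be almost surely nonzero for a fixed $\vx^\star$, whereas $\vx^\star$ depends on the data. Linear models are unaffected, because their Jacobian does not depend on $\vx^\star$.

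\paragraph{An inner layer.} The additional factor $1-r/s$ in part (b) is also necessary. Consider the linear network loss $f(\mW,\mU,\mV)=\tr(\mU^\top(\mW-\mW_0)\mV)$, where $\mW_0$ is a fixed offset and $\mU\in\R^{s\times n}$, $\mV\in\R^{p\times n}$ are continuous variables. It satisfies Assumption~\ref{as:layer} with $\mH=\mV$.

\begin{proposition}\label{prop:inner}
Let $\Psi$ be convex and bounded, and let $n\leq\min\{s,p\}$. For every $\mO$, there is an offset $\mW_0$ with entries in $\cQ\cup\{\pm q_1/2\}$ for which some critical point has $\qr(\mW^\star)=(1-n/s)(1-n/p)$.
\end{proposition}

There are finitely many such offsets, so one of them serves a non-null set of $\mO$. Hence part (b) cannot be improved even if its null set is allowed to depend on $f$.

\paragraph{Uniform multipliers.} Consider the network $\phi(\xi;\vx)=\vu^\top\tanh(\mW\tanh(\xi\vv))$ with scalar input $\xi$, where $\vx=(\vu,\mW,\vv)\in\R^p\times\R^{p\times p}\times\R^p$. Let $f(\vx)=\frac1{2n}\sum_i(\phi(\xi_i;\vx)-b_i)^2$.

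\begin{proposition}\label{prop:uniform}
Let $\vo=\one$, $a_0>0$ and $\sum_i\xi_ib_i\neq0$. For every width $p$ and all sufficiently small $\lambda$, there is a critical point with $\qr(\vx^\star)=0$.
\end{proposition}

For the same network with generic multipliers and $p\geq n$, part (b) gives $\qr(\vx^\star)\geq(p-n)^2/(p^2+2p)$. For wide networks, an arbitrarily small change of the regularizer thus moves the worst rate from $0$ to nearly $1$.

\section{Quantization guarantees beyond the sample size}\label{sec:beyond}
The bounds so far involve exact ranks, which are large when samples are plentiful. We now show that approximate ranks suffice. In this section and the next, there is no continuous variable $\vy$, the loss $f$ is continuously differentiable, and $\vo$ is uniform on $[1,1+\epsilon]^d$. The bounds now depend on $\epsilon$, and one may think of $\epsilon=1$.

\subsection{Global minimizers}
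For a bounded PAR, let $\osc(\Psi)$ be the difference between its maximum and minimum on $[-q_m,q_m]$, and let $c_\Psi=\osc(\Psi)/\amin^2$.

\begin{theorem}[Spectral bound]\label{thm:spec}
Let $\Psi$ be bounded, let $f$ be twice continuously differentiable, and fix $\lambda$. There are random variables $Z_1,\dots,Z_d\geq0$ with $\mathbb{E}Z_j\leq1$ for which the following holds almost surely. For every global minimizer $\vx^\star$, every $I\subseteq[d]$ and every integer $0\leq r<|I|$,
\[
\qr(\vx^\star_I)\geq1-\frac r{|I|}-\frac{c_\Psi\max\{\mu_{r+1},0\}}{\lambda\epsilon}\,\bar Z_I,\qquad \bar Z_I=\frac1{|I|}\sum_{j\in I}Z_j,
\]
where $\mu_1\geq\mu_2\geq\cdots$ are the eigenvalues of the principal submatrix $[\nabla^2f(\vx^\star)]_{I,I}$.
\end{theorem}

\paragraph{General smooth models.} For $f(\vx)=\frac1n\sum_i\ell(\phi(\va_i;\vx),b_i)$ with scalar $\phi$, the Hessian is a matrix of rank at most $n$ plus $\frac1n\sum_i\ell'_i\nabla_\vx^2\phi(\va_i;\vx)$, where $\ell_i'$ is the derivative of the $i$-th loss. Let $\kappa$ be the spectral norm of this second term at $\vx^\star$. If $n<d$, then $\mu_{n+1}\leq\kappa$, and so
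\[
\qr(\vx^\star)\geq1-\frac nd-\frac{c_\Psi\,\kappa}{\lambda\epsilon}\,\bar Z_{[d]}.
\]
The rate $1-n/d$ therefore holds for global minimizers of any smooth model, up to an explicit correction for its curvature.

\paragraph{Improvement for linear models.} Suppose that $\phi(\va;\vx)=\inner{\va}{\vx}$, that $\ell''\leq1$, and that the $k$-th largest eigenvalue of $\mA^\top\mA/n$ is at most $k^{-\alpha}$ for some $\alpha>0$. Put $X=c_\Psi d/(\lambda\epsilon)$ and $r=\lfloor X^{1/(1+\alpha)}\rfloor$. The expected number of free coordinates is then at most $2X^{1/(1+\alpha)}$, for every sample size. For $\alpha>1$, this is $o(d)$ even when $\lambda$ is as small as $1/d$. If $\ell$ and $\Psi$ are convex, the bound covers all critical points.

\paragraph{Tightness.} Take the ternary PAR, for which $c_\Psi=1$, and $f(\vx)=\frac\kappa2\norm{\vx}^2-\lambda(1+\epsilon)\sum_jx_j$ with $0<\kappa\leq\lambda\epsilon$. The minimizer is $x_j^\star=\min\{1,\lambda(1+\epsilon-\omega_j)/\kappa\}$, so each coordinate is free with probability $\kappa/(\lambda\epsilon)$. The bound with $r=0$ is thus an equality in expectation.

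\medskip
The proof uses Alexandrov's theorem \cite[Section~6.4]{evans}. It states that a concave function $V:\R^d\to\R$ has, at almost every $\vo$, an expansion
\begin{equation}\label{eq:alex}
V(\vo+\vh)=V(\vo)+\inner{\nabla V(\vo)}{\vh}-\tfrac12\vh^\top\mM(\vo)\vh+o(\norm{\vh}^2),\qquad\mM(\vo)\succeq0.
\end{equation}
We apply it to the optimal value. Each nearly flat direction among the free coordinates forces a large eigenvalue of $\mM$, while the trace of $\mM$ is bounded on average.

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The function $V(\vo)=\min_{\vx\in\cX}F_\vo(\vx)$ is finite and concave on $\R^d$. Define $Z_j=\epsilon M_{jj}(\vo)/(\lambda\osc(\Psi))$.

We first bound $\mathbb{E}Z_j$. Fix the other multipliers, and let $\varphi(u)$ be the value of $V$ at $\omega_j=u$. For $t>0$, the quotient $\delta_t(u)=(\varphi(u+t)-\varphi(u))/t$ lies between $\lambda\min\Psi$ and $\lambda\max\Psi$, with both extrema taken over $[-q_m,q_m]$. The quantity $(\delta_t(u-t)-\delta_t(u))/t$ is nonnegative by concavity, and it tends to $M_{jj}$ as $t\downarrow0$ wherever \eqref{eq:alex} holds. Moreover,
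\[
\int_1^{1+\epsilon}\frac{\delta_t(u-t)-\delta_t(u)}t\,du=\frac1t\int_{1-t}^1\delta_t(u)\,du-\frac1t\int_{1+\epsilon-t}^{1+\epsilon}\delta_t(u)\,du\leq\lambda\osc(\Psi).
\]
Integrating over the other multipliers and applying Fatou's lemma gives $\mathbb{E}M_{jj}\leq\lambda\osc(\Psi)/\epsilon$, that is, $\mathbb{E}Z_j\leq1$.

Now fix $\vo$ satisfying \eqref{eq:alex} and a global minimizer $\vx^\star$. Let $J=S(\vx^\star)\cap I$, and let $\vv$ and $\vh$ be supported on $J$. For small $|t|$, we have
\[
V(\vo+t\vh)\leq F_{\vo+t\vh}(\vx^\star+t\vv),
\]
with equality at $t=0$. Both sides have second-order expansions in $t$, because $\Psi$ is affine near $x_j^\star$ for $j\in J$. The first-order terms must agree, and comparing the second-order terms gives
\begin{equation}\label{eq:second}
\vh^\top\mM\vh\geq-\vv^\top\nabla^2f(\vx^\star)\vv-2\lambda\sum_{j\in J}h_j\Psi'(x_j^\star)v_j.
\end{equation}

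Let $\mu>\max\{\mu_{r+1},0\}$. Consider the vectors $\vv$ supported on $J$ that are orthogonal to the top $r$ eigenvectors of $[\nabla^2f(\vx^\star)]_{I,I}$. They form a space of dimension at least $|J|-r$, on which $\vv^\top\nabla^2f(\vx^\star)\vv\leq\mu\norm{\vv}^2$. For such $\vv$, set $h_j=-\theta\Psi'(x_j^\star)v_j$ for $j\in J$, where $\theta=\mu/(\lambda\amin^2)$. Then $\norm{\vv}\leq\norm{\vh}/(\theta\amin)$, so \eqref{eq:second} yields
\[
\vh^\top\mM\vh\geq-\frac{\mu}{\theta^2\amin^2}\norm{\vh}^2+\frac{2\lambda}\theta\norm{\vh}^2=\frac\lambda\theta\norm{\vh}^2.
\]
The linear map $\vv\mapsto\vh$ is injective. Hence the positive semidefinite matrix $\mM_{I,I}$ has at least $|J|-r$ eigenvalues that are at least $\lambda/\theta$, and
\[
|J|-r\leq\frac\theta\lambda\sum_{j\in I}M_{jj}=\frac{c_\Psi\,\mu}{\lambda\epsilon}\sum_{j\in I}Z_j.
\]
Divide by $|I|$ and let $\mu$ decrease to $\max\{\mu_{r+1},0\}$.
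\end{proof}

\subsection{Approximate critical points}
We now drop all optimality assumptions. For $\vx\in\cX$, define the residual $\res(\vx)=\dist(-\nabla f(\vx),\lambda\partial\Psi_\vo(\vx))$, which vanishes exactly at critical points. Let $\tail_r(\mG)$ be the distance from $\mG$ to the matrices of rank at most $r$. For $1\leq D\leq d$, set
\[
\Phi(D,d,\Delta)=\max\left\{\frac{6D}d\log\frac{23Kd}D,\ \ 17\Big(\frac{K\Delta}{\epsilon\amin\sqrt d}\Big)^{2/3}\right\}.
\]

\begin{theorem}[Robust bound]\label{thm:robust}
With the stated probability, each of the following holds simultaneously for all $f$, all $\lambda>0$ and all $\vx\in\cX$.
\begin{itemize}
\item[(a)] \textbf{Gradient near a subspace.} Fix a subspace $\mathcal{U}\subseteq\R^d$ of dimension $r\geq1$. With probability at least $1-23^{-r}$,
\[
\qr(\vx)\geq1-\Phi\Big(r,\ d,\ \frac{\res(\vx)+\dist(\nabla f(\vx),\mathcal{U})}\lambda\Big).
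\]
\item[(b)] \textbf{Gradient near low rank.} Fix an $s\times p$ block $\mW$ of coordinates. With probability at least $1-e^{-(s+p)}$, for every integer $1\leq r\leq sp/(s+p)$,
\[
\qr(\mW)\geq1-\Phi\Big(r(s+p),\ sp,\ \frac{\res(\vx)+\tail_r(\nabla_\mW f(\vx))}\lambda\Big).
\]
\end{itemize}
\end{theorem}

\paragraph{Independence of the sample size.} Suppose that all slopes are finite. At a critical point, each entry of $\nabla f$ is at most $\lambda(1+\epsilon)\max\cA$ in absolute value. If the top $r$ singular values of the gradient of a $p\times p$ layer carry a fraction $1-\gamma$ of its squared norm, with $r\leq p/2$, then part (b) gives
\[
1-\qr(\mW^\star)=O\Big(\frac rp\log\frac pr+\gamma^{1/3}\Big).
\]
The implied constant depends only on $\cA$ and $\epsilon$, and not on $n$, $\lambda$ or the model. In part (a), one can take $\mathcal{U}$ to be a principal subspace of the design, or of the Jacobian at initialization.

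\paragraph{Tightness.} No choice of $\vo\in[1,1+\epsilon]^d$ improves the exponent $2/3$. If $k$ divides $d$, some $k$ multipliers lie in an interval $[t,t+\epsilon k/d]$. Take the ternary PAR and $f(\vx)=-\lambda t\sum_jx_j$, whose gradient lies in the span of $\one$. Set $x_j=1/2$ on these $k$ coordinates. On the others, set $x_j=1$ if $\omega_j<t$ and $x_j=0$ otherwise. Only the $k$ free coordinates contribute to the residual, so $\res(\vx)\leq\lambda\epsilon k^{3/2}/d$. Hence $1-\qr(\vx)=k/d\geq(\res(\vx)/(\lambda\epsilon\sqrt d))^{2/3}$.

\medskip
The proof needs a quantitative version of Lemma~\ref{lem:dim}, which we derive from the following classical bound.

\begin{proposition}[Warren {\cite[Theorem~3]{warren}}]\label{prop:warren}
Let $p_1,\dots,p_M$ be real polynomials of degree at most $2$ in $D\leq M$ variables. As $\vu$ ranges over $\R^D$, the vector $(\sign p_i(\vu))_i$ takes at most $(8eM/D)^D$ values in $\{\pm1\}^M$.
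\end{proposition}

The same bound holds for the number of \emph{patterns} $\{i:p_i(\vu)>0\}$. To see this, choose one point for each pattern and subtract a sufficiently small positive constant from every $p_i$. The patterns at these points are unchanged, and no polynomial vanishes there.

\begin{lemma}\label{lem:robust}
Let $P:\R^D\to\R^d$ be a polynomial map of degree at most $2$, with $1\leq D\leq d$. With probability at least $1-23^{-D}$, we have $\nu_\vo(\vv)\leq d\,\Phi(D,d,\norm{\vv-P(\vu)})$ for all $\vv\in\R^d$ and $\vu\in\R^D$.
\end{lemma}
\begin{proof}
Let $\Gamma=D\log(23Kd/D)\geq D\log46$. Fix an integer $k$ with $3\Gamma\leq k\leq d$, and let $R=\lceil3e^2Kd/k\rceil$. Since $Kd/k\geq2$, we have $R\leq23Kd/k$ and $R+1\leq24Kd/k$. Call an index $j$ \emph{$k$-close} at $\vu$ if $|P_j(\vu)/a-\omega_j|\leq\epsilon/R$ for some $a\in\cA$.

Consider the polynomials $P_j(\vu)/a-(1+\epsilon i/R)$ for $j\in[d]$, $a\in\cA$ and $0\leq i\leq R$. They do not depend on $\vo$, and their number is $Kd(R+1)\leq24K^2d^2/D$. By Proposition~\ref{prop:warren}, the number of their patterns is at most
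\[
\big(192e\,K^2d^2/D^2\big)^D\leq(23Kd/D)^{2D}=e^{2\Gamma}.
\]
A pattern places each $P_j(\vu)/a$ either in a known interval of length $\epsilon/R$, or in $(-\infty,1]$, or in $(1+\epsilon,\infty)$. Thus, if $j$ is $k$-close at any $\vu$ with this pattern, then $\omega_j$ lies in a fixed subset of $[1,1+\epsilon]$ of measure at most $3K\epsilon/R$. By independence, the probability that this happens for at least $k$ indices is at most
\[
\binom dk\Big(\frac{3K}R\Big)^k\leq\Big(\frac{3eKd}{kR}\Big)^k\leq e^{-k}.
\]
Take a union bound over patterns and over $k$. Except with probability at most $\sum_{k\geq3\Gamma}e^{2\Gamma-k}\leq2e^{-\Gamma}\leq23^{-D}$, fewer than $k$ indices are $k$-close at $\vu$, for every $\vu$ and every integer $k\in[3\Gamma,d]$.

On this event, fix $\vv$ and $\vu$, and write $\nu=\nu_\vo(\vv)$. If $\nu\leq6\Gamma$, the first term of $\Phi$ suffices. Otherwise take $k=\lceil\nu/2\rceil\in[3\Gamma,d]$. At least $\nu/2$ of the matches of $\vv$ are not $k$-close at $\vu$. For each of them, $v_j=a\omega_j$ with $a\in\cA$, and so
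\[
|v_j-P_j(\vu)|>\frac{\amin\epsilon}R\geq\frac{\amin\epsilon\,\nu}{46Kd}.
\]
Summing the squares gives $\nu^3\leq2\cdot46^2\big(Kd\norm{\vv-P(\vu)}/(\epsilon\amin)\big)^2$. Since $2\cdot46^2<17^3$, the second term of $\Phi$ bounds $\nu/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Choose $\vv\in\partial\Psi_\vo(\vx)$ with $\norm{\nabla f(\vx)+\lambda\vv}=\res(\vx)$. For part (a), let $P$ be a linear map from $\R^r$ onto $\mathcal{U}$. The triangle inequality gives $\lambda\dist(\vv,\mathcal{U})\leq\res(\vx)+\dist(\nabla f(\vx),\mathcal{U})$, so the claim follows from Lemma~\ref{lem:robust} and \eqref{eq:match}.

For part (b), argue in the same way on the block $\mW$, using $P(\mU,\mV)=\mU\mV^\top$ with $\mU\in\R^{s\times r}$ and $\mV\in\R^{p\times r}$. The image of $P$ is the set of matrices of rank at most $r$, which is closed under scalar multiplication. The total failure probability is at most $\sum_{r\geq1}23^{-r(s+p)}\leq e^{-(s+p)}$.
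\end{proof}

\section{Optimization algorithms}\label{sec:alg}
The proximal gradient method for Problem~\eqref{eq:paro} starts at $\vx^0\in\cX$ and iterates
\begin{equation}\label{eq:pg}
\vx^{t+1}\in\argmin_{\vx\in\cX}\Big\{\inner{\nabla f(\vx^t)}{\vx}+\frac1{2\eta}\norm{\vx-\vx^t}^2+\lambda\Psi_\vo(\vx)\Big\}.
\end{equation}
In coordinate $j$, this is the scalar proximal mapping of $\Psi$ with parameter $\eta\lambda\omega_j$, for which closed forms are given in \cite[Section~3.1]{mx}. The accumulation points are critical \cite[Theorem~3]{mx}. This alone says nothing about the iterates, since a sequence can converge to a quantized point without ever having a quantized coordinate. The next theorem bounds the rate of the iterates themselves.

\begin{theorem}[Finite-time quantization]\label{thm:pg}
Suppose that Assumption~\ref{as:layer} holds, that $\nabla f$ is $\beta$-Lipschitz on $\cX$, and that $F_\vo^\star=\inf F_\vo>-\infty$. Let $\eta=1/(2\beta)$. Set $D=ns$ if $\mH$ is constant and $D=n(s+p)$ otherwise, and assume $D\leq sp$. With probability at least $1-23^{-D}$, for all $\vx^0\in\cX$ and $T\geq1$,
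\[
\frac1T\sum_{t=1}^T\qr(\mW^t)\geq1-\frac{6D}{sp}\log\frac{23Ksp}D-34\left(\frac{K^2\beta\,(F_\vo(\vx^0)-F_\vo^\star)}{\lambda^2\epsilon^2\amin^2\,sp\,T}\right)^{1/3}.
\]
\end{theorem}

Neither $f$ nor $\Psi$ needs to be convex. For a generalized linear model, $D/(sp)=n/d$.

\begin{proof}
Let $\Delta_t=\norm{\vx^t-\vx^{t-1}}/(\eta\lambda)$. Comparing $\vx^t$ with $\vx^{t-1}$ in \eqref{eq:pg} and using the smoothness of $f$ gives the usual descent inequality
\[
F_\vo(\vx^t)\leq F_\vo(\vx^{t-1})-\tfrac\beta2\norm{\vx^t-\vx^{t-1}}^2.
\]
Hence $\sum_{t=1}^T\Delta_t^2\leq8\beta(F_\vo(\vx^0)-F_\vo^\star)/\lambda^2$. The optimality condition of \eqref{eq:pg} is
\[
-\frac1\lambda\nabla f(\vx^{t-1})-\frac{\vx^t-\vx^{t-1}}{\eta\lambda}\in\partial\Psi_\vo(\vx^t).
\]
By \eqref{eq:rows}, the $\mW$-block of the first term lies in the image of $(\mU,\mV)\mapsto\mU\mV^\top$, with $\mU\in\R^{s\times n}$ and $\mV\in\R^{p\times n}$. If $\mH$ is constant, it lies in the image of $\mU\mapsto\mU\mH^\top$. In either case, Lemma~\ref{lem:robust} and \eqref{eq:match} give $1-\qr(\mW^t)\leq\Phi(D,sp,\Delta_t)$ for all $t\geq1$. Bound the maximum in $\Phi$ by a sum, average over $t$, and use Jensen's inequality in the form $\frac1T\sum_t\Delta_t^{2/3}\leq(\frac1T\sum_t\Delta_t^2)^{1/3}$.
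\end{proof}

\section{Conclusion and future directions}
In the worst case, the quantization rate of a network is governed by the ratio of the sample size to the width, and not to the total number of parameters. With generic multipliers and $n\leq\min\{s,p\}$, the exact worst-case rates of an $s\times p$ layer are $1-n/p$ for local minimizers and $(1-n/s)(1-n/p)$ for critical points. When the Hessian or the gradient has a decaying spectrum, an effective rank takes the place of $n$. Three questions remain open.
\begin{itemize}
\item \textbf{The logarithmic factor.} At exact critical points with gradients of exactly low rank, Theorem~\ref{thm:robust} loses a logarithm against Theorem~\ref{thm:main}. We do not know whether a robust bound must do so.
\item \textbf{Spectral bounds for local minimizers.} The proof of Theorem~\ref{thm:spec} follows a single value function. A version for all local minimizers of a nonconvex problem would have to control many of them at once.
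\item \textbf{Statistical accuracy.} Our results count quantized weights and do not bound the test error. It would be useful to extend the risk bounds of \cite{mx} for linear regression to networks.
\end{itemize}

\appendix
\section{Proofs for Tightness and Counterexamples}\label{app}
This appendix proves the three propositions of Section~\ref{sec:tight}. Note that a convex PAR with nonzero slopes has $0<a_0\leq a_k$ for all $k$.

\subsection{One hidden layer}
\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
The objective is lower semicontinuous and coercive, so it has a global minimizer. Let $\gamma=1/(8\bar\omega)$ and $B=4/\gamma$. Choose $\tau$, then $\eta\leq\gamma/(4r)$, and then $c$, so that
\[
\sech^2(\tau q_1/2)\leq\gamma,\qquad\sech^2(\tau\eta q_1)\geq1-\gamma,\qquad\frac{c^2B\tau}{rs}=2\bar\omega\lambda a_0.
\]
Let $\phi_i$ be the model output on sample $i$. Since $|\phi_i|\leq c$, the number $\theta_i=(b_i-\phi_i)/(cB)$ satisfies $|\theta_i-1|\leq\gamma/2$. Differentiating \eqref{eq:shallow} gives $-\partial f/\partial W_{jk}=2\bar\omega\lambda a_0\,\rho_{jk}$, where
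\[
\rho_{jk}=\frac rn\sum_{i=1}^n\theta_i\,\sech^2\inner{\vw_j}{\va_{ij}}\,\frac{(\va_{ij})_k}\tau.
\]
The assumptions on the data imply that
\begin{equation}\label{eq:rho}
\Big|\rho_{jk}-\frac rn\sum_{i:\,k(i)=k}\sech^2\inner{\vw_j}{\va_{ij}}\Big|\leq\frac\gamma2+2r\eta\leq\gamma.
\end{equation}
The subtracted term is an average if $k\leq r$, and is zero if $k>r$. At a critical point we have $2\bar\omega a_0\rho_{jk}\in\omega_{jk}\partial\Psi(W_{jk})$, so by convexity
\[
W_{jk}>0\ \Rightarrow\ \rho_{jk}\geq4\gamma,\qquad W_{jk}<0\ \Rightarrow\ \rho_{jk}\leq-4\gamma,\qquad W_{jk}=0\ \Rightarrow\ |\rho_{jk}|\leq\tfrac12.
\]

By \eqref{eq:rho}, $\rho_{jk}\geq-\gamma$, so all entries are nonnegative. For $k>r$ we have $\rho_{jk}\leq\gamma$, so $W_{jk}=0$.

Next, suppose that the largest entry $W_{jk}$ of row $j$ is at least $q_1$. For each sample $i$ of class $k$, we have $\inner{\vw_j}{\va_{ij}}\geq\tau(1-\eta)W_{jk}\geq\tau q_1/2$. Then \eqref{eq:rho} gives $\rho_{jk}\leq2\gamma$, a contradiction. So all entries lie in $[0,q_1)$.

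Finally, suppose that $W_{jk}=0$ for some $k\leq r$. For each sample $i$ of class $k$, we have $|\inner{\vw_j}{\va_{ij}}|\leq\tau\eta q_1$. Then \eqref{eq:rho} gives $\rho_{jk}\geq1-2\gamma\geq3/4$, again a contradiction. Hence the first $r$ entries of each row lie in $(0,q_1)$, and the others vanish.
\end{proof}

\subsection{An inner layer}
\begin{proof}[Proof of Proposition~\ref{prop:inner}]
We construct $\mM\in\R^{s\times p}$ of rank $n$ with $M_{jk}=\pm a_0\omega_{jk}$ whenever $\min\{j,k\}\leq n$. Use plus signs off the diagonal, and choose the $n$ diagonal signs in order so that each leading principal minor is nonzero. This is possible because the $k$-th minor is affine in $M_{kk}$, with the previous minor as its coefficient. The leading $n\times n$ block $\mM_{11}$ is then invertible, and we complete the matrix by setting $\mM_{22}=\mM_{21}\mM_{11}^{-1}\mM_{12}$.

If $\min\{j,k\}\leq n$, let $(\mW_0)_{jk}=\sign(M_{jk})\,q_1/2$. Otherwise, let $(\mW_0)_{jk}$ be a value $q\in\cQ$ with $M_{jk}/\omega_{jk}\in\partial\Psi(q)$. Such a value exists because, for a convex bounded PAR, the intervals $\partial\Psi(q)$ with $q\in\cQ$ cover $\R$. Thus $\mM\in\partial\Psi_\vo(\mW_0)$.

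Choose $\mU$ and $\mV$ with $\mU\mV^\top=-\lambda\mM$. At $(\mW_0,\mU,\mV)$, the gradients of $f$ in $\mU$ and $\mV$ vanish, and the gradient in $\mW$ is $-\lambda\mM$. The point is therefore critical, and exactly $(s-n)(p-n)$ entries of $\mW_0$ are quantized.
\end{proof}

\subsection{Uniform multipliers}
\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $\zeta=\frac1n\sum_i\xi_ib_i$. After changing the signs of $\vu$ and of the labels if necessary, we may assume $\zeta>0$. The loss is analytic, and near the origin
\[
f(\vx)=f(\bm0)-\zeta\,\vu^\top\mW\vv+O(\norm{\vx}^5).
\]
Let $\lambda=t^2$, and consider the points $\vu=t\alpha_1\one$, $\mW=t\alpha_2\one\one^\top$, $\vv=t\alpha_3\one$. The loss is invariant under permutations of the neurons in each hidden layer. At these points, its partial derivatives are therefore constant within each of the three blocks. If every $t\alpha_i$ lies in $(0,q_1)$, criticality is equivalent to
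\[
E(t,\bm\alpha):=a_0(1,1,1)+t^{-2}\Big(\frac{\partial f}{\partial u_1},\frac{\partial f}{\partial W_{11}},\frac{\partial f}{\partial v_1}\Big)=\bm0.
\]
By the expansion of $f$, the map $E$ extends analytically to $t=0$, with
\[
E(0,\bm\alpha)=a_0(1,1,1)-\zeta\,(p\alpha_2\alpha_3,\ \alpha_1\alpha_3,\ p\alpha_1\alpha_2).
\]
This vanishes at $\alpha_1=\alpha_3=\sqrt{a_0/\zeta}$ and $\alpha_2=\alpha_1/p$. The Jacobian determinant in $\bm\alpha$ there is $-2\zeta^3p^2\alpha_1\alpha_2\alpha_3\neq0$. By the implicit function theorem, for all small $t>0$ there is a solution $\bm\alpha(t)$, and it tends to this positive vector as $t\downarrow0$. For small $t$, every coordinate of the resulting critical point lies in $(0,q_1)$, so its quantization rate is zero.
\end{proof}

\end{document}
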